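# Beyond Alignment: A Short Identifiability Proof for Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning (MMCL) trains two encoders to tell matched pairs from mismatched ones. Liu et al. (2026) state that, in their latent partial causal model, MMCL recovers the coupled latent variables up to an orthogonal map on a hypersphere, and up to a scaled permutation on a convex body. We prove the hypersphere theorem from Jensen's inequality and one second moment. The proof covers all measurable encoders. It also shows that the two encoders agree and discard the modality-specific variables, and it determines the optimal temperature. On convex bodies, we show that a boundary effect makes the printed claim false at a fixed noise level. We prove two corrected forms: an exact one for the image-to-text cross-entropy, and a small-noise one for the symmetric cross-entropy. No theorem of Mazur–Ulam type is used.

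## 1 Introduction

Models such as CLIP (Radford et al., 2021) learn from paired images and texts through a symmetric contrastive loss. Identifiability analysis asks whether minimizing this loss recovers the variables that generated the data. Liu et al. (2026) study this question for two coupled latent variables, each observed together with private noise. They first argue that optimal encoders align every matched pair exactly. They then differentiate this relation to remove the noise, rewrite the loss as a cross-entropy, and invoke the single-encoder theory of Zimmermann et al. (2021). Appendix A reviews related work.

The first step of this route cannot hold. In their model, a matched pair has the same null sets as an independent pair, so exact alignment forces both encoders to be constant. The reduction to one encoder is also unnecessary, because the optimal score already determines both encoders. Our contributions are as follows:

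- *A Short Proof on the Hypersphere (Sec. 3 and 4.1).* We determine all minimizers of the loss. This proves Theorem 4.1 and Corollary 1 of Liu et al. in full, with no differentiability assumption.
- *An Elementary Proof on Convex Bodies (Sec. 4.2).* Two encoders that reproduce the true conditional law must be the same scaled signed permutation of the latents, up to a common shift.
- *The Scope of the Symmetric Claim (Sec. 5).* We give a counterexample to their Corollary 2 as printed, and prove a version in the small-noise limit on which their argument relies.

In short, the hypersphere theorem holds as stated and follows from one averaging step, while the convex-body theorem needs a correction. The proofs use only textbook facts.

## 2 Generative Model: Coupled Latents and Private Noise

An image and a text are generated as
$$x=g_x(z_x,m_x),\qquad t=g_t(z_t,m_t).$$
As in the graph of Liu et al., the pair $(z_x,z_t)$ and the variables $m_x$ and $m_t$ are mutually independent. The laws of $m_x,m_t$ are arbitrary. The maps $g_x,g_t$ are measurable and injective, with measurable inverses. The variable $z_x$ is uniform on a latent space $\mathcal Z$ of volume $|\mathcal Z|$. Measurable encoders $f_x,f_t$ and a temperature $\tau>0$ define a score $s(x,t)$ in one of two settings.

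**Hypersphere (S).** Here $\mathcal Z=\mathbb S^{M-1}$, the encoders take values in $\mathbb S^{M-1}$, and for some $k>0$,
$$p(z_t|z_x)\propto e^{k z_x^\top z_t},\qquad s(x,t)=f_x(x)^\top f_t(t)/\tau .$$
Using an output sphere of radius $r$ amounts to replacing $\tau$ by $\tau/r^2$.

**Convex body (C).** Here $\mathcal Z\subset\mathbb R^M$ is compact and convex, with nonempty interior $\Omega$. For some $\lambda>0$,
$$p(z_t|z_x)=C(z_x)^{-1}e^{-\|z_x-z_t\|^\gamma/\lambda},\qquad s(x,t)=-\|f_x(x)-f_t(t)\|^\gamma/\tau .$$
The norm is $\ell^\alpha$ with $1\le\alpha\le\infty$ and $\alpha\ne2$, and $\gamma>0$. The encoders are bounded maps into $\mathbb R^M$. For each $m$, the maps $f_x\circ g_x(\cdot,m)$ and $f_t\circ g_t(\cdot,m)$ are differentiable on $\Omega$.

The proof of Liu et al. also uses differentiability and $\ell^\alpha$ norms, with $\gamma\in\{1,\alpha\}$. The Euclidean norm must be excluded because rotations preserve it.

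## 3 A First Step: The Loss as a Jensen Gap

For $N$ independent matched pairs, the MMCL loss is
$$\mathcal L_N=-\frac1N\sum_{i=1}^N\left[\log\frac{e^{s(x_i,t_i)}}{\sum_j e^{s(x_i,t_j)}}+\log\frac{e^{s(x_i,t_i)}}{\sum_j e^{s(x_j,t_i)}}\right].$$
Given a probability law $\nu$ for the negative texts, define
$$\mathcal L^\nu_{x\to t}(s)=-\mathbb E\,s(x,t)+\mathbb E\log\int e^{s(x,t')}\,\nu(dt'),$$
where $(x,t)$ is a matched pair. Define $\mathcal L^\nu_{t\to x}$ by exchanging the modalities.

**Lemma 1 (Large-batch limit).** *For bounded $s$, almost surely,*
$$\mathcal L_N-2\log N\ \longrightarrow\ \mathcal L(s):=\mathcal L^{p(t)}_{x\to t}(s)+\mathcal L^{p(x)}_{t\to x}(s).$$

**Lemma 2 (Jensen gap).** *Let $s$ and $s_0$ be bounded, and suppose that $p(dt|x)\propto e^{s_0(x,t)}\nu(dt)$. Then $\mathcal L^\nu_{x\to t}(s)\ge\mathcal L^\nu_{x\to t}(s_0)$. Equality holds if and only if $s-s_0$ equals a function of $x$ alone, $p(x)\otimes\nu$-almost everywhere.*

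Both lemmas are standard. Appendix B proves them.

**The cross-entropy form.** Call the encoders *tied* if $f_x(x)=h(z_x)$ and $f_t(t)=h(z_t)$ for a single map $h$. Normalizing $e^s$ over $\mathcal Z$ in either variable then gives conditional densities $q_h(z_t|z_x)$ and $q_h(z_x|z_t)$. The symmetric cross-entropy of Liu et al. is
$$\mathcal H(h)=-\mathbb E\log q_h(z_t|z_x)-\mathbb E\log q_h(z_x|z_t).$$
Let $\nu_0$ be the law of $g_t(u,m_t)$, where $u$ is uniform on $\mathcal Z$ and independent of $m_t$. Taking logarithms in the definition of $q_h$ gives, term by term,
$$\mathcal H(h)=\big(\mathcal L^{\nu_0}_{x\to t}+\log|\mathcal Z|\big)+\big(\mathcal L^{p(x)}_{t\to x}+\log|\mathcal Z|\big).\tag{1}$$

## 4 From Scores to Latents: Identifiability Guarantee

### 4.1 Identifiability on the Hypersphere

**Theorem 1.** *Assume (S).*

*(a) For all encoders and all $\tau>0$, we have $\mathcal L(s)\ge\mathcal L(kz_x^\top z_t)$. Equality holds if and only if $\tau=1/k$ and there is an orthogonal matrix $A$ such that*
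$$f_x(x)=Az_x,\qquad f_t(t)=Az_t\qquad\text{almost surely.}$$

*(b) For tied encoders, $\mathcal L+2\log|\mathcal Z|=\mathcal H(h)$.*

The proof is in Appendix C.

**Recovering the original statements.** Let the temperature be learnable, or fixed at $1/k$. The second option is the radius $\sqrt{\tau k}$ used by Liu et al. By (a), every minimizer of $\mathcal L$ is tied, which is the necessary condition in their Theorem 4.1. Part (b) is the identity in that theorem. Together, the two parts show that the minimizers of $\mathcal H$ are exactly the orthogonal maps. This is their Corollary 1, with offset zero.

**Why the temperature matters.** An arbitrary fixed temperature would not do. For the encoders in (a), $\tau\mathcal L\to2(1-\mathbb E\,z_x^\top z_t)>0$ as $\tau\to0$, whereas constant encoders have $\mathcal L=0$.

### 4.2 Identifiability on Convex Bodies

The convex-body argument of Liu et al. starts from the equality $q_h(z_t|z_x)=p(z_t|z_x)$. The objective that enforces this equality is the first term of (1). It is defined for untied encoders as well.

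**Theorem 2.** *Assume (C), and put $\sigma=(\tau/\lambda)^{1/\gamma}$. A pair of encoders minimizes $\mathcal L^{\nu_0}_{x\to t}$ if and only if there are a signed permutation matrix $P$ and a vector $c$ such that*
$$f_x(x)=\sigma Pz_x+c,\qquad f_t(t)=\sigma Pz_t+c\qquad\text{almost surely.}$$
*In particular, $q_h(z_t|z_x)=p(z_t|z_x)$ holds exactly when $h(z)=\sigma Pz+c$ on $\Omega$.*

The proof is in Appendix D.

## 5 From One Direction to Two: The Symmetric Loss on Convex Bodies

Corollary 2 of Liu et al. asserts that minimizing the whole of $\mathcal H$ yields a scaled permutation. However, $C(z_x)$ is smaller near the boundary. The true reverse conditional contains the factor $1/C(z_x)$, which $q_h(z_x|z_t)$ lacks. This changes the minimizers, even for boxes with small Laplace noise.

**Proposition 1 (Failure at fixed noise).** *Let $\mathcal Z=[0,1]^M$ and $\alpha=\gamma=1$. There is $\lambda_0>0$ such that the following holds for all $\lambda<\lambda_0$ and all $\tau>0$. No map $h(z)=Qz+c$, with $Q$ a scaled permutation matrix, minimizes $\mathcal H$. No encoders tied by such a map minimize $\mathcal L$.*

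Their proof treats $z_t$ as uniform by letting $\lambda\to0$. In that limit, both the cross-entropy identity (their Theorem 4.2) and a form of identifiability hold.

**Theorem 3 (Small noise).** *Assume (C), with tied encoders.*

*(a) For fixed $h$ and $\tau$, we have $\mathcal L+2\log|\mathcal Z|-\mathcal H(h)\to0$ as $\lambda\to0$.*

*(b) Take $\tau=\lambda=\lambda_n\to0$. Every map $z\mapsto Pz+c$, with $P$ a signed permutation matrix, is within $o(1)$ of $\inf\mathcal H$. Conversely, suppose that $C^1$ maps $h_n$ are within $o(1)$ of $\inf\mathcal H$ and converge to $h$ in $C^1_{\mathrm{loc}}(\Omega)$. Then $h(z)=Pz+c$ for some such $P$ and $c$.*

Setting $\tau=\lambda$ only normalizes the scale of $h$. Both results are proved in Appendix E.

## 6 Conclusion and Discussion

On the hypersphere, Jensen's inequality determines the optimal score, and one average of that score determines the encoders. On convex bodies, exact identifiability holds for the image-to-text cross-entropy and fails for the symmetric objective. Theorem 3(b) identifies the $C^1$ limits of near-minimizers of the symmetric objective. We do not prove that minimizers exist or converge in that setting. Like the original results, ours concern the population loss, with the representation dimension equal to the latent dimension.

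# Appendix

Throughout the proofs, we write $z=z_x$ and $w=z_t$.

## A Related Work

**Optimal contrastive scores.** Lemma 1 is the two-encoder form of the limit of Wang and Isola (2020), and is Theorem 3.1 of Liu et al. Lemma 2 is the familiar fact that the optimal score is a log density ratio (van den Oord et al., 2018). We claim neither as new.

**Identifiability through isometries.** Zimmermann et al. (2021) introduced both latent geometries for a single differentiable encoder. They show that an optimal encoder preserves inner products or distances, and then classify such maps. Zaliaduonis et al. (2026) remove differentiability on the sphere by invoking a probabilistic Mazur–Ulam theorem. Matthes et al. (2023) observe that the usual loss makes an implicit assumption about the marginal law, and they compensate with learned offsets. Proposition 1 shows that this mismatch can move the minimizers of the symmetric loss.

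**Identifiability through linear algebra.** Roeder et al. (2021) obtain linear identifiability by evaluating a bilinear score at finitely many anchor points. Reizinger et al. (2024) use unit norms to pass from linear to orthogonal maps. The closest work to our hypersphere proof is Gupta et al. (2026). They show that two dual-encoder models whose kernels agree on suitable anchors differ by one orthogonal map. Our proof has the same outline: linearity, then orthogonality, then the second modality. Appendix F explains what it saves.

## B The Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $S_i=\frac1N\sum_je^{s(x_i,t_j)}$ and $S_i'=\frac1N\sum_je^{s(x_j,t_i)}$. Then
$$\mathcal L_N-2\log N=\frac1N\sum_i\big[-2s(x_i,t_i)+\log S_i+\log S_i'\big].$$
Given $x_i$, the terms of $S_i$ with $j\neq i$ are bounded and i.i.d. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma give $\max_i|S_i-\int e^{s(x_i,t)}p(dt)|\to0$ almost surely. The same argument applies to $S_i'$. All these quantities lie in a fixed compact subset of $(0,\infty)$, so the strong law of large numbers finishes the proof. ∎

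**Proof of Lemma 2.** Let $\Delta=s-s_0$. Since $\int e^s\,d\nu=\mathbb E(e^\Delta|x)\int e^{s_0}d\nu$, we have
$$\mathcal L^\nu_{x\to t}(s)-\mathcal L^\nu_{x\to t}(s_0)=\mathbb E\big[\log\mathbb E(e^\Delta|x)-\mathbb E(\Delta|x)\big].$$
By Jensen's inequality, the bracket is nonnegative. It vanishes exactly when $\Delta(x,\cdot)$ is constant $p(\cdot|x)$-almost surely. The measures $p(\cdot|x)$ and $\nu$ have the same null sets. ∎

## C The Proof of Identifiability on the Hypersphere

**Step I: The score.** By rotation invariance, $\int e^{kz^\top w}dw$ does not depend on $z$. Hence $(z,w)$ has density proportional to $e^{kz^\top w}$, and $w$ is uniform. So $\nu_0=p(t)$, and (1) gives part (b).

Since the private variables are independent, we also have $p(dx,dt)\propto e^{kz^\top w}p(dx)p(dt)$. Lemma 2 therefore applies to both halves of $\mathcal L$, with $s_0=kz^\top w$. This gives the inequality in (a), and the stated encoders attain equality.

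Now suppose that equality holds. Under $p(x)\otimes p(t)$, the difference $s-s_0$ is a function of $x$ alone and also a function of $t$ alone. It is therefore a constant $\kappa$:
$$f_x(x)^\top f_t(t)/\tau=k\,z^\top w+\kappa\qquad\text{for $p(x)\otimes p(t)$-almost all }(x,t).\tag{2}$$

**Step II: One average.** Multiply (2) by $w$ and average over $t\sim p(t)$, keeping $x$ fixed. Since $\mathbb Ew=0$ and $\mathbb E\,ww^\top=I/M$, we get
$$z=Bf_x(x)\quad\text{almost surely},\qquad B:=\frac{M}{k\tau}\,\mathbb E\big[w\,f_t(t)^\top\big].$$
The range of the square matrix $B$ contains almost every unit vector, so $B$ is invertible. Thus $f_x(x)=Az$ with $A=B^{-1}$. Then $\|Az\|_2=1$ for almost every unit vector $z$, and by continuity for every one. So $A$ is orthogonal.

**Step III: The other encoder.** Substitute $f_x(x)=Az$ into (2). For almost every $t$,
$$z^\top\big(A^\top f_t(t)/\tau-kw\big)=\kappa\qquad\text{for almost all }z.$$
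A linear form is odd, so it can be almost everywhere constant on the sphere only if it is zero. Hence $f_t(t)=k\tau Aw$. Taking norms gives $k\tau=1$. ∎

## D The Proof of Identifiability on Convex Bodies

We first prove a rigidity lemma. Its linear part is classical; see Li and So (1994).

**Lemma 3.** *Let $h:\Omega\to\mathbb R^M$ be differentiable, with $\|Dh(z)v\|=\|v\|$ for all $z$ and $v$. Then $h(z)=Pz+c$ for a signed permutation matrix $P$.*

*Proof.* The matrix $J=Dh(z)$ maps the unit ball onto itself, so $|\det J|=1$. Its columns have $\ell^\alpha$ norm $1$. Since $|(Jv)_i|\le\|v\|$, its rows have $\ell^{\alpha'}$ norm at most $1$, where $1/\alpha+1/\alpha'=1$. One of $\alpha,\alpha'$ is less than $2$. Call it $\beta$, and let $u_1,\dots,u_M$ be the columns or the rows accordingly. Hadamard's inequality gives
$$1\le\prod_i\|u_i\|_2\le\prod_i\|u_i\|_\beta\le1.$$
So $\|u_i\|_2=\|u_i\|_\beta=1$ for each $i$, which forces $u_i$ to be a signed coordinate vector. Being invertible, $J$ is a signed permutation matrix.

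Along any segment in $\Omega$, the derivative of each coordinate of $h$ therefore takes finitely many values. By Darboux's intermediate value theorem, it is constant. Hence $h(z')-h(z)=Dh(z)(z'-z)$ for all $z,z'\in\Omega$. ∎

We now prove Theorem 2. After dividing the encoders by $\sigma$, we may assume $\tau=\lambda$.

**Step I: The score.** Apply Lemma 2 with $\nu=\nu_0$ and $s_0=-\|z-w\|^\gamma/\lambda$. The stated encoders have score $s_0$, so they are minimizers.

Conversely, take any minimizer. Write $U=f_x\circ g_x(\cdot,m_x)$ and $V=f_t\circ g_t(\cdot,m_t)$. By Lemma 2 and Fubini's theorem, for almost every $(m_x,m_t)$ the function $\|U(z)-V(w)\|^\gamma-\|z-w\|^\gamma$ agrees almost everywhere with a function of $z$ alone. Fix such a pair. By continuity, the function does not depend on $w\in\Omega$ at all. Comparing with its value at $w=z$ gives
$$\|U(z)-V(w)\|^\gamma=\|z-w\|^\gamma+\|U(z)-V(z)\|^\gamma\qquad(z,w\in\Omega).\tag{3}$$

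**Step II: The encoders agree.** We claim that $DV(w)$ is invertible. Otherwise, choose $v\ne0$ in its kernel, short enough that $z=w-v\in\Omega$. Replace $w$ by $w+\epsilon v$ in (3) and take $\gamma$-th roots. The left side has derivative zero at $\epsilon=0$, because a norm is Lipschitz. The right side is
$$\big((1+\epsilon)^\gamma\|v\|^\gamma+\|U(z)-V(z)\|^\gamma\big)^{1/\gamma},$$
which has positive derivative. This contradiction proves the claim.

For any $z\in\Omega$, we can now solve $DV(z)v=U(z)-V(z)$. Then, as $\epsilon\downarrow0$,
$$\|U(z)-V(z+\epsilon v)\|=(1-\epsilon)\|U(z)-V(z)\|+o(\epsilon).$$
By (3), the left side is at least $\|U(z)-V(z)\|$. Therefore $U(z)=V(z)$.

**Step III: The common map.** Equation (3) now says that $V$ preserves distances. Hence $\|DV(z)v\|=\|v\|$, and Lemma 3 gives $U(z)=V(z)=Pz+c$.

Finally, $U$ depends only on $m_x$ and $V$ only on $m_t$. They coincide for almost every independent pair $(m_x,m_t)$, so $P$ and $c$ are almost surely constant. The last sentence of the theorem follows because $q_h(w|z)=p(w|z)$ is the equality case of Lemma 2. ∎

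## E The Proofs for the Symmetric Loss on Convex Bodies

### E.1 The Proof of Proposition 1

For maps acting coordinatewise, up to a permutation, both objectives are sums of one-dimensional objectives. So we may take $M=1$. Put $a=1/\lambda$. An affine $h$ has score $-b|z-w|$ for some $b\ge0$. Define
$$C_b(z)=\int_0^1e^{-b|z-w|}dw,\qquad\theta(b)=\int_0^1\frac{e^{-bz}}{C_b(z)}\,dz.$$
For $b>0$, we have $bC_b(z)=2-e^{-bz}-e^{-b(1-z)}\in[1-e^{-b},2]$. Substituting $y=bz$ and using dominated convergence gives
$$\theta(b)\to\int_0^\infty\frac{e^{-y}}{2-e^{-y}}\,dy=\log2\qquad(b\to\infty).$$
The joint density of the latents is $p(z,w)=e^{-a|z-w|}/C_a(z)$. Let $\pi$ be the density of $w$.

**Step I: Bounds on the marginal.** For large $a$, we claim that
$$\pi(0)\le\pi(w)\le\sqrt{2/(1-e^{-a})}.\tag{4}$$
Differentiating twice gives $\pi''=a^2\pi-2a/C_a$. Also $\pi(0)=\pi(1)=\theta(a)<1$. An interior minimum would satisfy $\pi\ge2/(aC_a)\ge1$, so the minimum is at the endpoints.

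Since $\pi$ integrates to $1$, its maximum is at an interior point $w$. There, $\pi(w)\le2/(aC_a(w))$. The definition of $\pi$ also gives $\pi(w)\le aC_a(w)/(1-e^{-a})$. Multiplying these two bounds proves (4).

**Step II: The first variation.** Up to a constant, each objective equals
$$-2\iint s\,p+\int\log\Big(\int e^{s}\rho(w)\,dw\Big)dz+\int\pi(w)\log\Big(\int e^{s}dz\Big)dw,$$
with $\rho=1$ for $\mathcal H$ and $\rho=\pi$ for $\mathcal L$. At $s=-b|z-w|$, the derivative along $s-\epsilon\phi$ is $\iint\phi R$, where $R=2p-q_1-q_2$ and
$$q_1(z,w)=\frac{\rho(w)e^{-b|z-w|}}{\int\rho(v)e^{-b|z-v|}dv},\qquad q_2(z,w)=\frac{\pi(w)e^{-b|z-w|}}{C_b(w)}.$$

Suppose that affine minimizers exist along a sequence $a\to\infty$. Increasing $b$ cannot lower the objective, so
$$2\iint|z-w|\,p\ \ge\ \iint|z-w|\,q_2\ \ge\ e^{-b}/4 .$$
The left side tends to zero. Hence $b\to\infty$, and in particular $b>0$ eventually.

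After a reflection and a shift, $h(z)/\tau=bz$. Perturb this map to $bz+\epsilon\eta(z)$, with $\eta$ smooth. It remains increasing for small $|\epsilon|$, so $\phi(z,w)=\int_{\min(z,w)}^{\max(z,w)}\eta'$. Stationarity gives $\int_0^1\eta'G=0$, where
$$G(u)=\int_0^u\!\!\int_u^1\big[R(z,w)+R(w,z)\big]\,dw\,dz.$$
As $\eta$ is arbitrary and $G$ is continuous, $G$ vanishes identically.

**Step III: The endpoint.** The $z$-marginals of $p$ and $q_1$ are $1$. The $w$-marginals of $p$ and $q_2$ are $\pi$. Therefore
$$0=G'(0)=1+\theta(a)-\int_0^1q_1(z,0)\,dz-\int_0^1q_2(0,w)\,dw.$$
Since $\rho\ge\rho(0)$ by (4), the first integral is at most $\theta(b)$. The second is at most $\theta(b)\max\pi$. Letting $a,b\to\infty$ and using (4), we obtain
$$1+\log2\le(1+\sqrt2)\log2.$$
This is false, because $\sqrt2\log2<0.99$. ∎

### E.2 The Proof of Theorem 3

Put $\epsilon=\lambda^{1/\gamma}$. Let $\mu$ be the probability measure on $\mathbb R^M$ with density proportional to $e^{-\|v\|^\gamma}$. Given $z$, the vector $v=(w-z)/\epsilon$ has law $\mu$ conditioned on $(\mathcal Z-z)/\epsilon$. For $z\in\Omega$, these sets increase to $\mathbb R^M$ as $\epsilon\downarrow0$.

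**Part (a).** It follows that $w-z\to0$ in probability, so $w$ converges in law to the uniform distribution. Hence $\int e^s\,dp(t)\to\int e^s\,d\nu_0$ for each $z\in\Omega$. Bounded convergence and (1) give (a).

**Part (b), Step I: The identity is nearly optimal.** Write
$$K_1(h)=\mathbb E\log\frac{p(w|z)}{q_h(w|z)},\qquad K_2(h)=\mathbb E\log\frac{p(z|w)}{q_h(z|w)}.$$
Both are averages of Kullback–Leibler divergences, so they are nonnegative. Their sum differs from $\mathcal H(h)$ by a term independent of $h$.

We have $K_1(\mathrm{id})=0$. Let $\bar C=\int_{\mathbb R^M}e^{-\|u\|^\gamma/\lambda}du$, so that $C(w)\le\bar C$. By Bayes' rule,
$$K_2(\mathrm{id})=\mathbb E\log\frac{C(w)}{C(z)}-\mathbb E\log\big(|\mathcal Z|\,p(w)\big)\le\mathbb E\log\frac{\bar C}{C(z)}=-\mathbb E\log\mu\Big(\frac{\mathcal Z-z}{\epsilon}\Big).$$
The discarded term $\mathbb E\log(|\mathcal Z|p(w))$ is itself a divergence, hence nonnegative. For $\epsilon\le1$, the last integrand is uniformly bounded, since $\inf_{z\in\mathcal Z}\mu(\mathcal Z-z)>0$. Dominated convergence gives $K_2(\mathrm{id})\to0$. Every map $Pz+c$ has the same score as the identity, which proves the first claim.

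**Part (b), Step II: The limit.** Step I and the hypothesis on $h_n$ give $K_1(h_n)\to0$. Along a subsequence, the divergence between $p(\cdot|z)$ and $q_{h_n}(\cdot|z)$ then tends to zero for almost every $z\in\Omega$.

Fix such a $z$, and express both conditionals as densities of $v=(w-z)/\epsilon_n$. The true density converges pointwise to that of $\mu$. By Pinsker's inequality, the model density has the same limit almost everywhere along a further subsequence. For fixed $v$ and large $n$, the model density equals
$$c_n\exp\big(-\|h_n(z+\epsilon_nv)-h_n(z)\|^\gamma/\epsilon_n^\gamma\big)=c_n\exp\big(-\|Dh(z)v\|^\gamma+o(1)\big),$$
where $c_n$ is a normalizing constant.

Hence $\|Dh(z)v\|^\gamma-\|v\|^\gamma$ is almost everywhere constant in $v$. It is continuous and vanishes at $v=0$, so it is zero. Since $Dh$ is continuous, $Dh(z)$ is an isometry for every $z\in\Omega$. Lemma 3 completes the proof. ∎

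## F Differences from Previous Proofs

**Compared with the isometry route.** Liu et al. need an alignment lemma, a kernel density argument, differentiation in the private variables, and a classification of inner-product-preserving maps. Zimmermann et al. and Zaliaduonis et al. start from one encoder and also need such a classification. Appendix C uses none of these steps, since linearity comes directly from averaging (2).

**Compared with the anchor route.** The theorem of Gupta et al. is more general in its data distribution. It assumes exact kernel equality on anchors, invertibility of two anchor matrices, and a spanning condition. To deduce Theorem 1 from it, one would have to choose anchors outside the exceptional null sets, verify those conditions, and remove the unknown constant and temperature. Averaging against $w$ ignores null sets, cancels the constant and produces an invertible matrix in one step. A comparison of norms then gives the temperature.

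**On convex bodies.** The usual way to show that an isometry of a convex body is affine is the extension theorem of Mankiewicz (1972). Under the differentiability already assumed in this setting, Darboux's theorem suffices, because only finitely many Jacobians are possible. Step II of Appendix D replaces the alignment lemma by deriving the agreement of the two encoders from the score.
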